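# Worst-case detection boundary and best-subset approach for heritability hidden by linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection boundary for rare and weak genetic effects gives the smallest heritability that an association study can detect. It was derived for weakly correlated SNPs whose effects have random locations and signs. We ask how much heritability can stay undetectable when both the linkage disequilibrium (LD) and the genetic architecture are arbitrary. First, LD can hide more than the classical boundary allows. At every rarity level we construct Hardy–Weinberg populations, with arbitrarily small pairwise correlations, in which all tests fail strictly above that boundary. Second, LD can hide at most twice as much. For every genotype matrix with $L$ SNPs, a deliberately overfitted best-subset statistic detects any $K\ll\sqrt L$ causal SNPs whose total noncentrality exceeds $(2+o(1))K\log(L/K^2)$. The statistic also attains the orthogonal-design testing rate $K\log(1+L/K^2)$ for every design and all $K\le\sqrt L$, and it adapts to unknown rarity and error variance. The exact worst-case boundary remains open.

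*Key words:* detection boundary, heritability, linkage disequilibrium, rare and weak effects, best-subset selection, SNP-set methods.

## 1. Introduction

Much of the heritability of complex traits is attributed to effects too weak to be found one SNP at a time. SNP-set methods pool such effects over a gene or a region. When a set shows no association, one would like to know how much heritability it could still contain.

For $L$ SNPs typed in $n$ individuals, consider the additive model
$$
Y=\beta_0\mathbf 1+X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathrm{Id}),\tag{1}
$$
where the columns of $X$ are centered allele counts. We test $H_0:\beta=0$ against the alternative that at most $K=\lfloor L^{1-\alpha}\rfloor$ SNPs are causal, where $1/2<\alpha<1$.

Wu et al. (2014) studied effects of normalized size $\sqrt{2r\log L}$. Building on Ingster (1997), Donoho and Jin (2004), Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011), they obtained the detection boundary
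$$
r^*(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha<3/4,\\ (1-\sqrt{1-\alpha})^2,&3/4\le\alpha<1,\end{cases}\tag{2}
$$
and translated it into a boundary for heritability. They showed that Higher Criticism, applied to marginal statistics, attains it. Their theory takes most correlations to be polynomially small in $L$, and it treats random locations and signs as the "worst-case" architecture.

Under stronger LD, causal SNPs can mask one another, and marginal statistics need not reflect the variance that they jointly explain. This raises the question of the present paper: *is (2) still the limit for heritability when the LD and the architecture are both unfavorable?*

The guarantees we know of for arbitrary designs come from the global chi-square test and from scanning all $K$-subsets with a Bonferroni correction [Baraud, Huet and Laurent (2003), Verzelen (2012)]. The scan is guaranteed to succeed for $r>\alpha$. At $\alpha=0.55$, this is eleven times $r^*(\alpha)$.

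Our answer has two parts. The first is a construction showing that the worst-case boundary lies strictly above (2) for every $\alpha$. The second is a test that succeeds for $r>2\alpha-1$ whatever the LD.

Section 2 defines the worst-case boundary and states the impossibility result. Section 3 presents the test. Section 4 relates it to other procedures, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Genetic model and worst-case detection boundary

We condition on $X$ and measure the genetic signal by
$$
Q=\|X\beta\|^2/\sigma^2 .
$$
The heritability in the sample is $Q/(Q+n)$. Uncorrelated effects of normalized size $\sqrt{2r\log L}$ give $Q=2rK\log L$, so we consider the alternative
$$
H_1(\alpha,r):\qquad \|\beta\|_0\le K,\qquad Q\ge 2rK\log L .
$$

**Definition.** The *risk* of a test is its type I error plus its largest type II error over $H_1(\alpha,r)$. A test has *asymptotically full power* if its risk tends to $0$ as $L\to\infty$. The *worst-case boundary* $\bar r(\alpha)$ is the infimum of those $r$ for which such a test exists, with $\sigma$ unknown, along every sequence of genotype matrices with $n\ge L^{2-2\alpha}$.

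Put $p=2/\pi$ and
$$
f(x)=2x-\big(\sqrt x-\sqrt{1-\alpha}\big)_+^2 .
$$
Then $1\le f'\le2$ and $f(r^*(\alpha))=2\alpha-1$.

**Theorem 1.** *Let $r,\kappa>0$ and $0<\delta<1$, and set $g=rp\delta(1-\delta)/(1-p\delta)$. Suppose that*
$$
f(r-g)+\frac{2g^2}{\kappa}<2\alpha-1,\tag{C1}
$$
$$
r+\frac\kappa2\log\frac1{1-\delta}<2\alpha-1.\tag{C2}
$$
*Then for every $\gamma>0$ there are populations with the following properties.*

1. *Each genotype is $\mathrm{Binomial}(2,1/2)$, and all correlations between distinct SNPs are at most $\gamma$ in magnitude.*
2. *For $n\ge L^3$ independent individuals, with probability tending to one, $X$ is such that every test has risk at least $1-o(1)$ against $H_1(\alpha,r)$.*

*This holds even if $\sigma$ is known and all nonzero effects are equal.*

Together with Theorem 3 below, this gives our main conclusion.

**Corollary 1.**

1. *For every $\alpha\in(1/2,1)$, $\;r^*(\alpha)<\bar r(\alpha)\le2\alpha-1\le 2r^*(\alpha)$.*
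2. *For $\alpha\le3/4$, $\;\bar r(\alpha)\ge\frac54r^*(\alpha)$.*
3. *For $\alpha$ close to $1$, $\;2(1-\alpha)\le1-\bar r(\alpha)\le65(1-\alpha)$.*

The third statement shows that LD changes the shape of the boundary. The classical curve approaches $1$ with a square-root cusp, whereas the worst-case curve approaches it at a linear rate. Table 1 compares the bounds.

*Table 1. Thresholds for $r$.*

| | $\alpha=0.55$ | $\alpha=0.6$ | $\alpha=0.7$ | $\alpha\to1$ |
|---|---|---|---|---|
| Classical boundary $r^*$ | 0.05 | 0.10 | 0.20 | $\approx1-2\sqrt{1-\alpha}$ |
| Lower bound on $\bar r$ | 0.0625 | 0.125 | 0.25 | $1-65(1-\alpha)$ |
| Upper bound on $\bar r$ | 0.10 | 0.20 | 0.40 | $1-2(1-\alpha)$ |
| Bonferroni scan guarantee | 0.55 | 0.60 | 0.70 | $1-(1-\alpha)$ |

The idea behind Theorem 1 is as follows. Within an LD block, part of each SNP is represented by a rank-one matrix $\psi\phi^\top$. Causal SNPs come in clusters in which the Gram matrices of the $\psi_i$ and of the $\phi_i$ are inverse to each other, up to a scalar. The sum $\sum_i\psi_i\phi_i^\top$ is then a multiple of a partial isometry, which does not reveal the basis used to write it.

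As a result, a part $g$ of the strength $r$ cannot be predicted from any small number of the causal SNPs. Condition (C1) keeps small parts of a cluster undetectable, and (C2) does the same for large parts.

## 3. Best-subset procedures for gene detection

For a set $R$ of SNPs, let $P_R$ be the projection onto the span of their columns. Define
$$
T_\lambda(y)=\max_{R\subseteq\{1,\dots,L\}}\big\{\|P_Ry\|^2-\lambda|R|\big\}.\tag{3}
$$
We use a penalty $\lambda$ that is too small for model selection. Under $H_0$ the maximizing set may then contain far more than $K$ SNPs. The resulting overfit is large, but it is predictable and can be subtracted.

We begin with known $\sigma$. Let $y=(Y-\bar Y\mathbf 1)/\sigma$, and let $m_\lambda$ be the null expectation of $T_\lambda(y)$, which depends only on $X$.

**Theorem 2.** *Let $X$ be any real matrix with centered columns, and let $1\le K\le\sqrt L$. Put*
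$$
\lambda=2\log(L/K^2)+3,\qquad \hat Q=T_\lambda(y)-m_\lambda .
$$
*For every $\beta$ with $\|\beta\|_0\le K$,*
$$
\{E(\hat Q-Q)^2\}^{1/2}\le K\lambda+4K\lambda^{3/4}+2\sqrt Q .\tag{4}
$$
*For $0<\epsilon<1$, the test that rejects when $\hat Q>4K\lambda^{3/4}/\sqrt\epsilon$ has type I error at most $\epsilon$. Its type II error is at most $2\epsilon$ whenever*
$$
Q\ge K\lambda+(8K\lambda^{3/4}+2\sqrt Q)/\sqrt\epsilon .\tag{5}
$$

As $L/K^2\to\infty$, condition (5) reads $Q\ge(2+o(1))K\log(L/K^2)$.

For all $K\le\sqrt L$, it holds once $Q\ge C_\epsilon K\log(1+L/K^2)$. This is the minimax rate for orthogonal columns [Baraud (2002), Collier, Comminges and Tsybakov (2017)]. For $K>\sqrt L$, the chi-square test attains the orthogonal rate $\sqrt L$ in every design. Thus *the orthogonal design is least favorable up to a constant factor, uniformly in $K$ and $L$*. Theorem 1 shows that this factor cannot be taken to be one.

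For unknown $\sigma$ and $\alpha$, put
$$
\hat y=\sqrt{n-1}\,\frac{Y-\bar Y\mathbf 1}{\|Y-\bar Y\mathbf 1\|}.
$$
Under $H_0$ this vector is uniform on a sphere, so null quantiles depend only on $X$. The *adaptive test* rejects if, for some integer $\lambda\in[3,3\log L]$, the statistic $T_\lambda(\hat y)$ exceeds its upper $(\log L)^{-2}$ null quantile.

**Theorem 3.** *Let $n\ge L^a$ with $a>1-\alpha$. If*
$$
r>\max(2\alpha-1,\;1-a),
$$
*then the adaptive test has asymptotically full power against $H_1(\alpha,r)$, uniformly over all $X$.*

## 4. Connections to other detection procedures

Criterion (3) is classical in model selection, with penalties near $2\log L$ or $2\log(L/K)$ [Foster and George (1994), Birgé and Massart (2001)]. Those penalties keep the *size* of the null fit below that of the signal, as the Bonferroni scan does. Testing only requires the *fluctuation* of the null fit to be below the signal. This is what replaces $L/K$ by $L/K^2$.

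For orthogonal columns, $T_\lambda=\sum_k(S_k^2-\lambda)_+$, where the $S_k$ are the marginal statistics. This is a thresholded chi-square statistic of the kind used by Fan (1996). Collier, Comminges and Tsybakov (2017) used essentially our threshold and proved a bound of the order of (4).

Carpentier et al. (2019) extended that result to designs with independent Gaussian entries by thresholding least-squares coefficients. Theorem 2 needs no design assumption, because (3) depends on the columns only through their spans.

The supremum over designs was studied by Verzelen (2012). His upper and lower bounds on the separation rate agree up to unspecified constants for $K\le L^{1/3}$, and up to logarithmic factors in general. Theorem 2 removes the logarithmic gap in the dependence on $K$ and $L$, which arises near $K=\sqrt L$. Corollary 1 concerns the leading constant.

## 5. Discussion

Under arbitrary LD, the heritability boundary of Wu et al. (2014) is no longer correct, but it is correct within a factor of two when $n\ge L^{2-2\alpha}$. Their theorems are not contradicted. The correlations in Theorem 1 are bounded by a small constant, while theirs must decay polynomially.

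We have not determined $\bar r(\alpha)$ exactly, and we do not claim that either bound is sharp. The populations in Theorem 1 are designed to be unfavorable, and the condition $n\ge L^3$ is used only to make the sample LD close to the population LD. Finally, computing (3) requires a combinatorial search in general. Theorems 2 and 3 therefore describe what is statistically possible, and they do not supply a genome-wide algorithm.

## Appendix: Proofs

Write $\ell=\log L$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

### A.1. Proof of Theorem 1

We use the truncated second moment method [Ingster (1997)], averaged over a random construction as in the soft-covering argument of Wyner (1975).

Put $\bar\alpha=1-\alpha$, $c=2\alpha-1$, $v=1-\delta$ and $\tau^2=2r\ell/(1-p\delta)$. Then $r<1$ by (C2), and
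$$
\tau^2(pv+1-p)=2r\ell,\qquad \tau^2(pv^2+1-p)=2(r-g)\ell,\qquad \tau^2pv\delta=2g\ell.\tag{6}
$$

We choose four constants in this order: a large integer $j_0$, a small $\eta\in(0,\min(\kappa,c)/2)$, a large $\kappa'>4/\gamma^2$, and a large integer $t$. Then $L\to\infty$. The symbol $o_*$ denotes a quantity with $\lim_{t\to\infty}\limsup_{L\to\infty}|o_*|=0$, uniformly over the index sets and clusters below. Exponents in $\ell^{O(1)}$ may depend on $t$.

Conditions (C1) and (C2) persist when $r$ is slightly increased. It therefore suffices to hide signals with $Q=2(r+o_*)K\ell$.

**Step 1: the population.** Let
$$
m=t^2,\quad D=\lceil\kappa\ell\rceil,\quad D'=\lceil\kappa'\ell\rceil,\quad B=\lceil L^{2\bar\alpha+\eta}\rceil,\quad N=\lfloor L/(mB)\rfloor=L^{c-\eta+o(1)}.
$$
There are $B$ blocks, each made of $m$ groups of $N$ SNPs. Leftover SNPs are independent of all others and are never causal.

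Give each SNP $k$ of a block independent uniform unit vectors $\psi_k\in\mathbb R^D$ and $\phi_k\in\mathbb R^{D'}$. These *labels* are the same in every block.

To generate a haplotype, draw for each block an independent $D\times D'$ standard Gaussian matrix $\Gamma$, and let SNP $k$ carry the allele $1\{\psi_k^\top\Gamma\phi_k>0\}$. This is the Gaussian threshold construction of Emrich and Piedmonte (1991). A genotype is the sum of two independent haplotypes.

The correlation matrix $\Sigma$ is block diagonal, and within a block
$$
\Sigma_{kk'}=\tfrac2\pi\arcsin\big(\langle\psi_k,\psi_{k'}\rangle\langle\phi_k,\phi_{k'}\rangle\big).
$$
The function $\frac2\pi\arcsin x-px$ has nonnegative Taylor coefficients, which start at degree three and sum to $1-p$. Hence a block of $\Sigma$ is the Gram matrix of vectors
$$
x_k=\sqrt p\,\psi_k\phi_k^\top\oplus\zeta_k,\qquad \|\zeta_k\|^2=1-p,\qquad |\langle\zeta_k,\zeta_{k'}\rangle|\le\langle\phi_k,\phi_{k'}\rangle^2.\tag{7}
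$$
Until Step 6 we work in the *ideal experiment*. There, for each block, we observe $\tau\sum_{k\text{ causal}}x_k$ plus independent standard Gaussian noise.

**Step 2: the clusters.** Choose $t$ orthonormal bases of $\mathbb R^t$ such that inner products between distinct vectors tend to zero uniformly as $t\to\infty$. Independent random bases have this property, by a union bound. If $C$ is the Gram matrix of these $m$ vectors, then $C/t$ is a projection with constant diagonal $1/t$. Set
$$
G=v\,\mathrm{Id}+\delta C,\qquad G'=\rho\,G^{-1},\qquad \frac1\rho=\frac{1-1/t}{v}+\frac{1/t}{v+\delta t}.
$$
Both matrices are positive definite with unit diagonal. As $t\to\infty$, their off-diagonal entries tend to zero, $\rho\to v$, and $\|G'\|=\rho/v\to1$. Moreover,
$$
(\log G')_{ii}=\Big(1-\frac1t\Big)\log\frac\rho v+\frac1t\log\frac{\rho}{v+\delta t}\to0 .
$$
For $I\subseteq\{1,\dots,m\}$ with $|I|=j$, the principal submatrices satisfy
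$$
\det G_I\ge v^j,\qquad \log\det G'_I\ge\sum_{i\in I}(\log G')_{ii}=o_*j.\tag{8}
$$
The second bound is Jensen's inequality, applied in an eigenbasis of $G'_I$.

A *tuple* consists of one SNP from each group of a block. Collect its labels as the columns of $\Psi$ and $\Phi$. Call the tuple a *cluster* if $\Psi^\top\Psi$ and $\Phi^\top\Phi$ are entrywise within $1/\ell$ of $G$ and $G'$, respectively. Its signal is
$$
\mu=\tau(\sqrt p\,M\oplus\zeta),\qquad M=\Psi\Phi^\top,\qquad \zeta=\sum_{i=1}^m\zeta_i .
$$
Since $GG'=\rho\,\mathrm{Id}$, all $m$ nonzero squared singular values of $M$ equal $v+o_*$.

Put $\zeta_I=\sum_{i\in I}\zeta_i$. From (7) and $\|G'_I\|_F^2\le j\|G'\|$ we get $\|\zeta_I\|^2=j(1-p+o_*)$. In particular,
$$
\|\mu\|^2=2m(r+o_*)\ell.\tag{9}
$$

**Step 3: two overlapping clusters.** Give each tuple the weight $\omega=1\{\text{cluster}\}/P(\text{cluster})$. Consider two tuples that agree exactly in the groups $I$, with $|I|=j$, and mark the second by tildes. Put $\chi_I=E\,\omega\tilde\omega$. Let $E_I$ denote expectation over the labels, given that both tuples are clusters.

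Let $P,\tilde P,U$ project onto the column spans of $\Psi,\tilde\Psi,\Psi_I$. Define $P',\tilde P',U'$ likewise from $\Phi,\tilde\Phi,\Phi_I$. Set
$$
z=\|(P-U)(\tilde P-U)\|_F,\qquad z'=\|(P'-U')(\tilde P'-U')\|_F .
$$
Then $\|P\tilde P\|_F^2=j+z^2$ and $\|P'\tilde P'\|_F^2=j+z'^2$.

**Lemma 1.** *We have*
$$
\chi_I\le\ell^{O(1)}(\det G_I)^{-D/2}(\det G'_I)^{-D'/2},\qquad E_I\,L^{\kappa z^2/2+\kappa'z'^2/2}\le\ell^{O(1)}.
$$

*Proof.* The Gram matrix $W$ of $k$ independent uniform unit vectors in $\mathbb R^D$ has density
$$
\frac{\Gamma(D/2)^k}{\Gamma_k(D/2)}(\det W)^{(D-k-1)/2}
$$
[Muirhead (1982), Section 5.1]. For fixed $k$, the prefactor and its reciprocal are $D^{O(1)}$. On our windows of width $2/\ell$, the density varies by a bounded factor. Hence
$$
P(\text{cluster})\ge\ell^{-O(1)}(\det G)^{D/2}(\det G')^{D'/2}.
$$
By rotation invariance, the probability of a cluster given the labels in $I$ depends only on their Gram matrices. Taking ratios of densities bounds it by
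$$
\ell^{O(1)}\Big(\frac{\det G}{\det G_I}\Big)^{D/2}\Big(\frac{\det G'}{\det G'_I}\Big)^{D'/2}.
$$
The first claim follows, because $\chi_I=E[E(\omega\mid\text{labels in }I)^2]$ and $E\omega=1$.

Under $E_I$, the $\psi$'s are independent of the $\phi$'s. Given $\Psi$, the range of $\tilde P-U$ is a uniform subspace of $\ker U$. So $z$ is distributed as $\|V\|_F$, where $V$ is a $k\times k$ corner of a Haar orthogonal matrix of order $d$, with $k=m-j$ and $d=D-j$.

On $\{\|V\|\le1\}$ this corner has density proportional to $\det(\mathrm{Id}-V^\top V)^{(d-2k-1)/2}$ [Eaton (1989), Chapter 7], with normalizing factor $d^{O(1)}$. Since $\det(\mathrm{Id}-V^\top V)\le e^{-\|V\|_F^2}$, we get $E_Ie^{Dz^2/2}\le\ell^{O(1)}$. The same argument applies to $z'$. ∎

By Lemma 1 and (8),
$$
\log_L\chi_I\le j\Big(\frac\kappa2\log\frac1v+o_*\Big)\quad(j\ge1),\qquad \log_L\chi_I\le o_*\quad(j\le j_0).\tag{10}
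$$
The second bound holds because $G_I$ and $G'_I$ tend to the identity when $j\le j_0$.

We also need two deterministic estimates. Since $M=PMP'$ and $\|M\|\le1$, and likewise for $\tilde M$,
$$
|\langle M(\mathrm{Id}-U'),\tilde M\rangle|=\big|\operatorname{tr}\{M^\top\tilde M(\tilde P'-U')(P'-U')\}\big|\le z'\sqrt{j+z^2}.\tag{11}
$$
By (7) and $\|\Phi\|,\|\tilde\Phi\|=1+o_*$,
$$
|\langle\zeta_I,\tilde\zeta\rangle-j(1-p)|+|\langle\zeta-\zeta_I,\tilde\zeta\rangle|\le\|\Phi^\top\tilde\Phi\|_F^2-j\le o_*j+2z'^2.\tag{12}
$$
By the arithmetic–geometric mean inequality, we can choose $\kappa'$, independently of $t$, so that $\tau^2/\ell$ times the sum of the right sides of (11) and (12) is at most
$$
\mathcal E=\eta(j+z^2)+\kappa'z'^2/2+o_*j .
$$

**Step 4: the truncated second moment.** Let $w_\mu(y)=\exp(\langle\mu,y\rangle-\|\mu\|^2/2)$, and let $E_0$ denote expectation over pure noise. For a cluster, let $\Pi$ project onto the span of the at most $m^2+m$ vectors $\psi_i\phi_{i'}^\top\oplus0$ and $0\oplus\zeta_i$. Define
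$$
\xi^2=2(\bar\alpha+\eta)\ell,\qquad A=\{y:\|\Pi(y-\mu)\|\le\xi\},
$$
$$
\Lambda=N^{-m}\sum_{\text{tuples}}\omega\,w_\mu,\qquad \Lambda^\circ=N^{-m}\sum_{\text{tuples}}\omega\,w_\mu1_A .
$$
The chi-square tail bound gives
$$
EE_0(\Lambda-\Lambda^\circ)\le L^{-\bar\alpha-\eta+o(1)}.\tag{13}
$$
Expanding the square gives
$$
EE_0(\Lambda^\circ)^2\le\sum_I a_I,\qquad a_I=N^{-j}\chi_I\,E_IJ,\qquad J=E_0[w_\mu w_{\tilde\mu}1_A].
$$
For $u$ in the range of $\Pi$, we have $1_A\le\exp(\xi\|u\|-\langle u,y-\mu\rangle)$. Gaussian integration then yields
$$
\log J\le\langle\mu-u,\tilde\mu\rangle+\|u\|^2/2+\xi\|u\|.\tag{14}
$$
We choose $u$ according to the size of the overlap.

*No overlap, $j=0$.* Take $u=0$. Then $\log_LJ\le\mathcal E$, so $a_\emptyset\le\ell^{O(1)}$ by Lemma 1.

*Large overlap, $j>j_0$.* Take $u=\tau(\sqrt p\,MU'\oplus\zeta_I)$. Then $\|u\|^2=2j(r+o_*)\ell$, and $\langle\mu-u,\tilde\mu\rangle\le\mathcal E\ell$ by (11) and (12). By (10), (14) and Lemma 1,
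$$
\frac{\log_La_I}{j}\le-c+r+\frac\kappa2\log\frac1v+\frac2{\sqrt{j_0}}+2\eta+o_* .
$$
By (C2), this is at most a negative constant when $j_0$ is large, $\eta$ is small and $t$ is large.

*Small overlap, $1\le j\le j_0$.* The columns of $\Psi_I$ are orthonormal up to $o_*$, and so are those of $\Phi_I$. Also,
$$
\Psi_I^\top M\Phi_I=(GG')_I+o_*=v\,\mathrm{Id}+o_* .
$$
Write $MU'=M_1+M_2$, with $M_1=UMU'$ and $M_2=(P-U)MU'$. Then
$$
M_1=v\,\Psi_I\Phi_I^\top+o_*,\qquad M_2^\top M_2=U'M^\top MU'-M_1^\top M_1=v\delta\,U'+o_* .
$$
The same relations hold for $\tilde M$. Therefore
$$
\langle M_1,\tilde M\rangle=jv^2+o_*,\qquad \langle M_2,\tilde M\rangle=\langle M_2,\tilde M_2\rangle\le z\|\tilde M_2M_2^\top\|_F\le z\sqrt j\,(v\delta+o_*).
$$
Put $r_1=r-g$ and $\theta=(1-\sqrt{\bar\alpha/r_1})_+$, and take $u=\theta\tau(\sqrt p\,M_1\oplus\zeta_I)$. By (6), (11), (12) and (14), and since $\sqrt j\le j$,
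$$
\log_LJ\le j\Big\{2(1-\theta)r_1+\theta^2r_1+2\theta\sqrt{r_1(\bar\alpha+\eta)}\Big\}+(2g+o_*)z\sqrt j+\mathcal E+o_* .
$$
The expression in braces is at most $f(r_1)+2\sqrt\eta$. Moreover,
$$
(2g+o_*)z\sqrt j+\eta z^2\le\frac{\kappa z^2}2+\frac{2g^2j}{\kappa-2\eta}+o_* .
$$
By (10) and Lemma 1,
$$
\frac{\log_La_I}{j}\le-c+f(r-g)+\frac{2g^2}{\kappa-2\eta}+2\eta+2\sqrt\eta+o_* .
$$
By (C1), this is at most a negative constant when $\eta$ is small and $t$ is large.

Now fix $t$. Summing over the $2^m$ sets $I$ gives
$$
EE_0(\Lambda^\circ)^2\le\ell^{O(1)}.\tag{15}
$$

**Step 5: planting the clusters.** The total weight $\Omega=N^{-m}\sum\omega$ has mean one. By (10) and (C2),
$$
E\Omega^2\le\sum_IN^{-j}\chi_I=1+o(1).
$$
Since $\kappa'>4/\gamma^2$, a union bound shows that, with probability tending to one, $|\langle\phi_k,\phi_{k'}\rangle|\le\gamma$ for all $k\ne k'$. This implies $|\Sigma_{kk'}|\le\gamma$.

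By (13), (15) and Markov's inequality, we may fix labels with this property for which also
$$
\Omega\ge\tfrac12,\qquad E_0(\Lambda-\Lambda^\circ)\le L^{-\bar\alpha-\eta/2},\qquad E_0(\Lambda^\circ)^2\le L^{\eta/2}.
$$

Plant one uniformly chosen cluster in a uniformly chosen block. The likelihood ratio is $\mathcal L=(B\Omega)^{-1}\sum_b\Lambda(y_b)$, where the block observations $y_b$ are independent under $H_0$. Hence
$$
E_0|\mathcal L-1|\le4L^{-\bar\alpha-\eta/2}+2(L^{\eta/2}/B)^{1/2}=o(1/K).
$$

Next plant $\lfloor K/m\rfloor$ independent such clusters. Convolution does not increase total variation, so adding the clusters one at a time bounds the distance from $H_0$ by $K\cdot o(1/K)=o(1)$.

The clusters fall in distinct blocks with probability at least $1-K^2/B\to1$, and we condition on this event. The resulting causal set $S$ has at most $K$ elements. By (9), the vector $b=\tau1_S$ satisfies $b^\top\Sigma b=2(r+o_*)K\ell$.

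**Step 6: the sampled genotypes.** Put $\hat\Sigma=(2/n)X^\top X$ and $\beta=\sigma\sqrt{2/n}\,b$. A Gaussian shift experiment is determined by the Gram matrix of its means. Thus model (1) is equivalent to observing $N(\hat\Sigma^{1/2}b,\mathrm{Id})$, and the ideal experiment is equivalent to observing $N(\Sigma^{1/2}b,\mathrm{Id})$.

Genotypes are bounded, so $E\|\hat\Sigma-\Sigma\|_F^2=O(L^2/n)=O(1/L)$. With probability tending to one, therefore, $\|\hat\Sigma-\Sigma\|\le\ell/\sqrt L$. On that event,
$$
\|(\hat\Sigma^{1/2}-\Sigma^{1/2})b\|^2\le\|\hat\Sigma-\Sigma\|\,\|b\|^2\le K\tau^2\ell/\sqrt L\to0
$$
uniformly in $S$. Likewise $Q=b^\top\hat\Sigma b=b^\top\Sigma b+o(1)$. The mixture of these alternatives is therefore within $o(1)$ of $H_0$ in total variation. ∎

### A.2. Proof of Theorem 2

Write $y=\mu+Z$, where $\mu=X\beta/\sigma$ and $Z$ is standard Gaussian on $\mathbf 1^\perp$.

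**Lemma 2.** *If $\|\beta\|_0\le K$, then*
$$
|T_\lambda(\mu+Z)-T_\lambda(Z)-Q-2\langle\mu,Z\rangle|\le\lambda K .
$$

*Proof.* We have
$$
\|y\|^2-T_\lambda(y)=\min_b\{\|y-Xb\|^2+\lambda\|b\|_0\}.
$$
Replacing $b$ by $b\pm\beta/\sigma$ shows that this minimum changes by at most $\lambda K$ when $y$ is shifted by $\mu$. Finally, $\|\mu+Z\|^2-\|Z\|^2=Q+2\langle\mu,Z\rangle$. ∎

**Lemma 3.** *Let $\lambda\ge3$ and $s=Le^{-\lambda/2}$. Then*
$$
m_\lambda\le m_{\lambda-1}\le11\lambda^{1/2}s,\qquad \operatorname{Var}T_\lambda(Z)\le44\lambda^{3/2}s .
$$

*Proof.* For $\nu\ge2$, put $\theta=(1-1/\nu)/2\ge1/4$. Since $\|P_RZ\|^2$ is chi-square with at most $|R|$ degrees of freedom,
$$
Ee^{\theta T_\nu(Z)}\le\sum_R\big(\sqrt\nu\,e^{-\theta\nu}\big)^{|R|}\le\exp\big(L\sqrt{e\nu}\,e^{-\nu/2}\big).
$$
Jensen's inequality with $\nu=\lambda-1$ gives $m_{\lambda-1}\le4e\lambda^{1/2}s$.

Let $\hat R$ attain the maximum in $T_\lambda(Z)$. Since $T_\lambda\ge0$, we have $\lambda|\hat R|\le\|P_{\hat R}Z\|^2$. Hence
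$$
T_{\lambda-1}(Z)\ge\|P_{\hat R}Z\|^2-(\lambda-1)|\hat R|\ge\|P_{\hat R}Z\|^2/\lambda .
$$
The function $T_\lambda$ is locally Lipschitz, with gradient $2P_{\hat R}Z$ almost everywhere. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}T_\lambda(Z)\le4E\|P_{\hat R}Z\|^2\le4\lambda m_{\lambda-1}.\qquad\blacksquare
$$

For the penalty in Theorem 2, $s=e^{-3/2}K^2$. So $T_\lambda(Z)$ has standard deviation at most $4K\lambda^{3/4}$. By Lemma 2,
$$
\hat Q-Q=\{T_\lambda(Z)-m_\lambda\}+2\langle\mu,Z\rangle+\Delta,\qquad|\Delta|\le\lambda K,
$$
and $\Delta=0$ under $H_0$. Minkowski's inequality gives (4). Chebyshev's inequality, applied to each of the first two terms, gives the error bounds. ∎

### A.3. Proof of Theorem 3

The type I error is at most $3/\ell$. Let $r_0=\max(2\alpha-1,1-a)$. Choose $\eta>0$ with $r_0+\eta<\min(r,1)$ and $1-\alpha<a-\eta$, and take $\lambda=\lceil2(r_0+\eta)\ell\rceil$. Then
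$$
s=Le^{-\lambda/2}\le4L^{-\eta}\min(K^2,n)\le4L^{-\eta}K\sqrt n,\qquad K\le nL^{-\eta}.\tag{16}
$$
Under $H_1(\alpha,r)$, the ratio $\lambda K/Q$ is eventually bounded by a constant smaller than one.

We first control the effect of rescaling. The function $u\mapsto T_\lambda(\sqrt u\,y)$ is nonnegative, nondecreasing and convex. At $u=\lambda/(\lambda-1)$ it equals $\lambda T_{\lambda-1}(y)/(\lambda-1)$. Bounding its slope by a chord gives
$$
|T_\lambda(\sqrt u\,y)-T_\lambda(y)|\le2\lambda|u-1|\,T_{\lambda-1}(y)\qquad\text{if }|u-1|\le1/(2\lambda).\tag{17}
$$

*Suppose $Q\le nL^{-\eta/2}$*, which includes $H_0$. We have $\hat y=\sqrt u\,y$ with $u=(n-1)/\|y\|^2$. By Lemmas 2 and 3 and the Markov and Chebyshev inequalities, each of the following bounds holds with probability at least $1-\ell^{-3}$:
$$
|u-1|\le\ell^{O(1)}(n^{-1/2}+Q/n),\qquad T_{\lambda-1}(y)\le\ell^{O(1)}(s+K+Q),
$$
$$
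|T_\lambda(Z)-m_\lambda|\le\ell^{O(1)}\sqrt s,\qquad |\langle\mu,Z\rangle|\le\ell^{O(1)}\sqrt Q .
$$
By (16), the last two quantities and the right side of (17) are all $o(K+Q)$.

Under $H_0$, this shows that the critical value is at most $m_\lambda+o(K)$. Under the alternative, Lemma 2 gives, with probability tending to one,
$$
T_\lambda(\hat y)\ge m_\lambda+Q-\lambda K-o(Q),
$$
so the test rejects.

*Suppose $Q>nL^{-\eta/2}$*, and let $S$ be the support of $\beta$. With probability tending to one, $\|P_Sy\|^2\ge Q/2$ and $\|y\|^2\le2(n+Q)$. Then
$$
T_\lambda(\hat y)\ge nL^{-\eta/2}/5-\lambda K .
$$
By (16) and Lemma 3, both $\lambda K$ and the critical value are at most $nL^{-\eta+o(1)}$. The test again rejects. None of these bounds depends on $X$. ∎

### A.4. Proof of Corollary 1

Theorem 3 with $a=2-2\alpha$ gives $\bar r\le2\alpha-1$, and $2\alpha-1=f(r^*)\le2r^*$. Theorem 1 gives $\bar r\ge r$ whenever (C1) and (C2) hold.

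1. Take $\kappa=4g$. Since $f'\ge1$, condition (C1) follows from $r-g/2<r^*$. As $r^*<2\alpha-1$, condition (C2) holds at $r=r^*$ when $\delta$ is small. Both conditions then hold for some $r>r^*$.

2. Take $r=\frac58(2\alpha-1)$, $\delta=0.55$ and $\kappa=6g$. Then $0.2424<g/r<0.2425$. The left side of (C1) is at most $2r-5g/3<1.597r$, and that of (C2) is less than $1.582r$. Both are smaller than $1.6r=2\alpha-1$.

3. With $\bar\alpha=1-\alpha$, take $r=1-65\bar\alpha$, $\delta=7\sqrt{\bar\alpha}$ and $\kappa=4g$. As $\bar\alpha\to0$, we have $g\sim(14/\pi)\sqrt{\bar\alpha}$. Since $7/\pi>2$, eventually $r-g/2<r^*$, which gives (C1). The second term in (C2) is asymptotic to $(196/\pi)\bar\alpha$, and $196/\pi<63$. So (C2) holds as well. ∎
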